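# The Price of One-Step Lookahead for Prediction with Log-Loss in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction under logarithmic loss against an exponential family. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski (2013) showed that sequential normalized maximum likelihood (SNML), which looks one step ahead, is exactly minimax in just three types of one-dimensional families. We ask how far from minimax it can be in the others. The answer is a factor of exactly five. In every one-dimensional family, the regret of SNML after one initial outcome is at most $\frac52\ln n$. In one family this is attained up to $O(1)$, for every fixed depth of lookahead, although the minimax regret is $\frac12\ln n+O(1)$. Among families in which unconditional NML exists, the exact factor is three. In two dimensions there is no finite factor.

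## 1 Introduction

In online learning under logarithmic loss, a forecaster who has seen $x^{t}=(x_1,\dots,x_{t})$ announces a density $q(\cdot\mid x^{t})$ and then pays $-\ln q(x_{t+1}\mid x^{t})$. Its *regret* is its total loss minus that of the best expert in hindsight. Our experts are the members of an i.i.d. exponential family.

If the horizon $n$ is known, the worst-case regret is minimized by normalized maximum likelihood, or NML (Shtarkov, 1987). When NML does not exist, one conditions on an initial segment and obtains CNML (Grünwald, 2007, Chapter 11). Both strategies integrate over the whole future. SNML avoids this by treating each round as the last (Takimoto and Warmuth, 2000; Roos and Rissanen, 2008).

The general results about this shortcut are favourable. Kotłowski and Grünwald (2011) proved that SNML is within $O(1)$ of minimax when the parameter is confined to a compact subset of the interior of the parameter space. Hedayati and Bartlett (2012) proved that it is exactly minimax if and only if it is exchangeable. Bartlett et al. (2013) identified the one-dimensional families in which this happens: the Gaussian, Gamma and Tweedie 3/2 families. All three have unrestricted parameter spaces, where the $O(1)$ guarantee does not apply.

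This raises the opposite extremal question: *how much can looking only one step ahead cost?* It is not clear in advance that the cost is bounded, since there are one-dimensional families in which no amount of data makes the Jeffreys posterior proper (Harremoës, 2013).

We determine the worst asymptotic ratio between the regret of SNML and the minimax regret. It is $5$ for one-dimensional families, $3$ for those in which NML exists, and infinite in two dimensions. Looking any fixed number of steps ahead does not improve the factor $5$. The main tool is the bound $1+\frac{5}{2t}$ on the normalizer of SNML after $t$ outcomes. It needs no compactness, steepness or boundedness assumption.

Section 2 fixes notation. Section 3 states the results and proves the central inequality and the main theorem. Section 4 is a short discussion, and the appendix contains the remaining proofs.

## 2 Set-Up

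Let $h$ be a $\sigma$-finite measure on $\mathbb R$ whose support $\mathcal X$ has at least two points. Put $A(\theta)=\ln\int e^{\theta x}\,dh(x)$, and let $\Theta$ be an interval with nonempty interior on which $A$ is finite. The experts are the densities
$$p_\theta(x)=e^{\theta x-A(\theta)},\qquad\theta\in\Theta,$$
relative to $h$, extended to sequences by independence. Families on $\mathbb R^d$ are defined likewise, with inner products. Unless stated otherwise, $d=1$.

Write $\hat p(x^n)=\sup_{\theta\in\Theta}p_\theta(x^n)$. We say that *NML exists* if $\int\hat p(x)\,dh(x)<\infty$.

The game starts from an initial sequence $x^m\in\mathcal X^m$ with $m\ge1$ and $\hat p(x^m)<\infty$. This finiteness is automatic when the mean $\bar x$ lies strictly between $\inf\mathcal X$ and $\sup\mathcal X$, and it passes to all extensions. All histories below are assumed to satisfy it.

The worst-case conditional regret of a strategy $q$ is
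$$R_n(q)=\sup_{x_{m+1}^n}\ \ln\frac{\hat p(x^n)}{\hat p(x^m)\,q(x_{m+1}^n\mid x^m)} .$$
The constant $\hat p(x^m)$ makes this independent of the dominating measure. Let $R_n^*=\inf_qR_n(q)$, and define
$$Z_k(x^t)=\int\frac{\hat p(x^ty^k)}{\hat p(x^t)}\,dh^k(y^k),\qquad Z_0=1 .$$
Then $Z_k\ge1$, and $Z_k(x^t)$ depends on the history only through its length and mean. CNML attains the minimax value $R_n^*=\ln Z_{n-m}(x^m)$.

## 3 Main Results

We first bound the regret from above and then construct families that meet the bounds. Lemma 1 and the two theorems are proved here. The other lemmas come with sketches and are proved in full in the appendix.

### 3.1 Definitions

**Definition (lookahead).** The *$k$-step lookahead* strategy predicts after $x^t$ as CNML with horizon $t+k$ would:
$$q_k(x_{t+1}\mid x^t)=\frac{\hat p(x^{t+1})\,Z_{k-1}(x^{t+1})}{\hat p(x^t)\,Z_k(x^t)} .$$
Thus $q_1$ is SNML. The *price* of $q_k$, for a given family and initial sequence, is
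$$\Pi_k=\limsup_{n\to\infty}R_n(q_k)/R_n^* .$$

By telescoping, the regret of $q_k$ on $x^n$ equals
$$\sum_{t=m}^{n-1}\big(\ln Z_k(x^t)-\ln Z_{k-1}(x^{t+1})\big).\tag{1}$$

**Definition (relative likelihood).** For a history $x^t$, let $\rho(\theta)=p_\theta(x^t)/\hat p(x^t)$. This function is log-concave with supremum $1$. We denote its limits at the two ends of $\Theta$ by $\rho_-$ and $\rho_+$.

We also write $\bar Z_t=\sup_{x^t}Z_1(x^t)$ and $\psi(u)=e^u-1-u$.

### 3.2 Lemmas that Bound the Regret in Every Family

**Lemma 1.** *For every family and every history of length $t\ge1$,*
$$Z_1(x^t)\le1+\frac1{2t}+\frac{1-\rho_-}{t}+\frac{1-\rho_+}{t}\le 1+\frac5{2t}.$$

The term $1/(2t)$ is the familiar Gaussian contribution. The lemma says that each side of the maximum likelihood estimate adds at most $1/t$ to it.

**Proof.** Since $A$ is continuous on $\Theta$, monotone convergence reduces the claim to compact intervals in the interior of $\Theta$. Assume that $\Theta$ is such an interval, and let $\hat\theta$ maximize the likelihood.

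Let $Y=X-\bar x$ with $X\sim p_{\hat\theta}$. Write $s=\theta-\hat\theta\in[-b,a]$ and $L(s)=Ee^{sY}$. Then $\rho=L^{-t}$, so $L\ge1$ and $s\,EY\ge0$ on $[-b,a]$. Moreover,
$$Z_1=E\max_s\, e^{sY}L(s)^{-(t+1)} .$$

*Step 1: separating the two sides.* Put $g=(t+1)L'/L$. Integrating the derivative in $s$ gives $Z_1\le1+J_++J_-$, where
$$J_+=\int_0^aE\big[(Y-g(s))^+e^{sY}\big]L(s)^{-(t+1)}\,ds$$
and $J_-$ is the same expression for $-Y$ and $b$.

Suppose $a>0$, so that $EY\ge0$. We have $(Y-g)^+=Y-\min(Y,g)$ and $E[Ye^{sY}]=L'(s)$. Hence
$$J_+\le\frac{1-\rho_+}t+\int_0^aB(s)L(s)^{-(t+1)}\,ds,\qquad B(s)=E\big[Y-\min(Y,g(s))e^{sY}\big].$$

Let $K(s)=tE\psi(sY)$ and
$$\beta(s)=E(Y-K'(s))^+-E\big[Y(e^{sY}-1);\,Y<0\big].$$
We claim that $B\le\beta^+$ on $[0,a]$. There are two cases.

- Suppose $(t+1)\ln L(s)\ge1$. Convexity of $\ln L$ gives $sg(s)\ge1$. For $y\le g$, the integrand of $B$ is $y(1-e^{sy})\le0$. For $y>g$, it is at most $y-e^{sy}/s<0$. So $B(s)\le 0$.
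- Otherwise $L(s)<e^{1/(t+1)}\le(t+1)/t$, and so $g\ge tL'\ge K'\ge0$. For $y\ge0$, the integrand is at most $(y-K')^+$. For $y<0$, it equals $-y(e^{sy}-1)$. So $B(s)\le\beta(s)$.

The function $\beta$ is nonincreasing, so $\int_0^a\beta^+=\int_0^{a'}\beta$ for some $a'\in[0,a]$. Using $L\ge1$, we obtain
$$J_+\le\frac{1-\rho_+}t+E\max_{0\le s\le a'}\big(sY-K(s)\big)-E[\psi(a'Y);\,Y<0].$$
This also holds when $a=0$. The mirror-image bound holds for $J_-$, with some $b'\in[0,b]$.

Let $\tau=\tau(Y)$ maximize $sY-K(s)$ over $[-b',a']$, and note that $\tau Y\ge0$. Define $r(y)=\psi(-b'y)$ for $y\ge0$ and $r(y)=\psi(a'y)$ for $y<0$. With $W=(\tau Y-r(Y))^+$, the two bounds add up to
$$Z_1\le1+\frac{2-\rho_--\rho_+}t+EW-EK(\tau).\tag2$$

*Step 2: a two-point inequality.* Let $(Y',\tau',W')$ be an independent copy of $(Y,\tau,W)$. We show that
$$\psi(\tau Y')+\psi(\tau'Y)\ge WW'.\tag3$$
We may assume $WW'>0$. If $Y$ and $Y'$ have the same sign, both arguments of $\psi$ are nonnegative. Since $\psi(u)\ge u^2/2$ for $u\ge0$, the left side is at least $\tau Y\,\tau'Y'\ge WW'$.

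Now let $Y>0>Y'$. Put $u=-\tau Y'$, $v=-\tau'Y$, $\alpha=\psi(-u)$ and $\gamma=\psi(-v)$. Because $\tau\le a'$ and $|\tau'|\le b'$, we have $r(Y')\ge\alpha$ and $r(Y)\ge\gamma$. By Cauchy–Schwarz,
$$\sqrt{WW'}+\sqrt{\alpha\gamma}\le\sqrt{(W+\gamma)(W'+\alpha)}\le\sqrt{\tau Y\,\tau'Y'}=\sqrt{uv}.$$
The number $\xi=u-\alpha=1-e^{-u}$ satisfies $\alpha=-\ln(1-\xi)-\xi\ge\xi^2/2$. Thus $u\le\alpha+\sqrt{2\alpha}$, and likewise $v\le\gamma+\sqrt{2\gamma}$. Therefore
$$uv\le\alpha\gamma+\sqrt{2\alpha\gamma}\,(\sqrt\alpha+\sqrt\gamma)+2\sqrt{\alpha\gamma}\le\big(\sqrt{\alpha\gamma}+\sqrt{\alpha+\gamma}\big)^2 .$$
The last two displays give $WW'\le\alpha+\gamma$, which is (3).

Taking expectations in (3) yields $EK(\tau)=tE\psi(\tau Y')\ge\frac t2(EW)^2$. Hence $EW-EK(\tau)\le1/(2t)$, and (2) proves the lemma. ∎

**Theorem 2.** *In every one-dimensional family, CNML and all the strategies $q_k$ are well defined, and*
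$$R_n(q_k)\le\sum_{t=m}^{n+k-2}\ln\bar Z_t\le\frac52\ln\frac{n+k-1}m .$$

**Proof.** Integrating out the last outcome gives $Z_{j+1}(x^t)\le\bar Z_{t+j}Z_j(x^t)$, so all the $Z_j$ are finite. Rewrite (1) as
$$\ln Z_k(x^m)+\sum_{t=m+1}^{n-1}\ln\frac{Z_k(x^t)}{Z_{k-1}(x^t)}-\ln Z_{k-1}(x^n).$$
The first inequality follows. The second follows from Lemma 1 and $1+\frac5{2t}\le(1+\frac1t)^{5/2}$. ∎

When NML exists, only one of the two sides can contribute at a time.

**Lemma 3.** *If NML exists, then $\bar Z_t\le1+(3/2+o(1))/t$.*

**Proof Sketch.** A side contributes its $1/t$ only through outcomes far from the mean on that side. If $\hat p$ is integrable, then on one side such outcomes are impossible or negligibly rare.

The next lemma supplies the benchmark. Its lower bound is standard. Part (ii) is a conditional form of the fact that a finite Jeffreys integral implies a finite Shtarkov integral (Grünwald and Harremoës, 2009).

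**Lemma 4.**

*(i) In every family, $\frac12\ln n-O(1)\le R_n^*\le\ln(2n/m)$. A single strategy satisfies the upper bound for all $n$.*

*(ii) If the Jeffreys posterior given $x^m$ is proper, then $R_n^*=\frac12\ln n+O(1)$.*

**Proof Sketch.** For the upper bound in (i), mix over the endpoints of the likelihood intervals $\{\rho>r\}$, with $r$ uniform on $(0,1)$. The other claims follow by counting distinguishable parameters and by differentiating in $\theta$.

**Example.** A price above one occurs in familiar families. The Tweedie family of order $(\alpha+2)/(\alpha+1)$, with $\alpha>0$, has $A(\theta)=|\theta|^{-\alpha}$ for $\theta<0$. Its Jeffreys posteriors are proper, and $h\ge\delta_0+y^{\alpha-1}dy/\Gamma(\alpha)$ on $[0,\infty)$. After $t$ zeros,
$$Z_1\ge1+\int_0^\infty\frac{y^{\alpha-1}}{\Gamma(\alpha)}\sup_{s>0}e^{-sy-(t+1)s^{-\alpha}}\,dy=1+\frac{(1+1/\alpha)^{-\alpha}}{t+1}.$$
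Starting from $x_1=0$, we get $\Pi_1\ge2(1+1/\alpha)^{-\alpha}$. This equals $1$ at order $3/2$, where SNML is optimal, and exceeds $1$ for every order in $(3/2,2)$.

### 3.3 Preparing and Stating the Main Theorem

We construct a bad situation for each round separately and then place all of them in one family.

**Definition (block).** A *block* is a finite, compactly supported measure $G$ on $\mathbb R^d$ such that $L_G(u)=\int e^{u\cdot y}dG(y)\ge1$ for all $u$. Its value is
$$V_{k,t}(G)=\int\sup_u\,e^{u\cdot(y_1+\dots+y_k)}L_G(u)^{-(t+k)}\,dG^k(y^k).$$

**Lemma 5.** *Let $k,t\ge1$. For $d=1$,*
$$\sup_GV_{k,t}(G)\ge1+\frac{5k}{2(t+k)}-\frac{k(k+1)^2}{(t+k)^2}.$$
*For $d=2$, $\sup_GV_{1,t}(G)=\infty$.*

**Proof Sketch.** A fair coin contributes about $k/(2t)$. A sequence of rare, increasingly distant atoms contributes about $k/t$ in each direction. A line has two directions, while a plane has infinitely many.

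**Lemma 6.** *For each $d$ there is a family with $\Theta=\mathbb R^d$, whose members have smooth positive Lebesgue densities, such that:*

*(i) $\sup_{x^t}Z_k(x^t)\ge\sup_GV_{k,t}(G)$ for all $k,t\ge1$;*

*(ii) for every initial sequence, the Bayesian strategy with prior density $(1+|\theta|)^d$ has regret at most $\frac d2\ln n+O(1)$. In particular, every $Z_k(x^t)$ is finite.*

**Proof Sketch.** Place blocks far apart and give them Gaussian weights. Each block then dominates on its own range of parameters.

**Lemma 7.** *There is a family in which NML exists, the Jeffreys prior is proper, and $R_n(q_1)\ge(3/2-o(1))\ln n$ for every initial sequence.*

**Proof Sketch.** Use rapidly increasing atoms on a half-line. For each dyadic range of times, one heavy atom plays the part of the coin and many light atoms supply one direction.

**Theorem 8.**

*(a) Every one-dimensional exponential family has $\Pi_k\le5$ for all $k$. There is one family in which, for every $k$ and every initial sequence,*
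$$R_n(q_k)=\tfrac52\ln n+O(1)\qquad\text{and}\qquad R_n^*=\tfrac12\ln n+O(1).$$

*(b) Every one-dimensional family in which NML exists has $\Pi_k\le3$ for all $k$. One such family has $\Pi_1=3$.*

*(c) There is a two-dimensional family in which SNML is well defined and $R_n^*\le\ln n+O(1)$, but $R_n(q_1)=\infty$ for all $n\ge m+2$.*

**Proof.** The bounds $\Pi_k\le5$ and $\Pi_k\le3$ follow from Theorem 2, Lemma 3 and the lower bound in Lemma 4(i).

For sharpness in (a), take the family of Lemma 6 with $d=1$. Lemmas 4(i) and 6(ii) give $R_n^*=\frac12\ln n+O(1)$. Since $\mathcal X=\mathbb R$, the adversary can choose the means of $x^{m+1},x^{m+2},\dots$ freely. By Lemmas 5 and 6(i), it can arrange that
$$\ln Z_k(x^t)\ge\frac{5k}{2t}-O(t^{-2})\qquad\text{for all }t>m.$$
Iterating Lemma 1 gives $\ln Z_{k-1}(x^{t+1})\le5(k-1)/(2t)$. So (1) is at least $\frac52\ln n-O(1)$, matching Theorem 2.

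Sharpness in (b) follows from Lemmas 7 and 4(ii).

For (c), take the family of Lemma 6 with $d=2$. For $k=1$ every term of (1) is nonnegative, and the choice of $x_{m+1}$ makes $Z_1(x^{m+1})$ arbitrarily large. ∎

## 4 Discussion

The loss in Theorem 8(a) and (c) is caused by short lookahead and not by ignorance of the horizon. In those same families, a Bayesian strategy that never uses $n$ has regret at most $\frac d2\ln n+O(1)$.

Bartlett et al. (2013) observe that conditioning on an initial segment usually makes the Shtarkov integral finite. Lemma 4 shows that in one dimension a single outcome with finite maximized likelihood always suffices, and that the minimax regret is then at most $\ln(2n)$.

Our extremal families are built for the purpose, although the Tweedie example shows that the effect itself occurs in standard models. We have not determined the price when the depth of lookahead grows with $t$, and we have shown that the factor $3$ is attained only for $k=1$.

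## Appendix

### Proof of Lemma 3

Fix $\varepsilon\in(0,1)$. Fix also $\theta^*$ and $\delta>0$ such that $[\theta^*-2\delta,\theta^*+2\delta]$ lies in the interior of $\Theta$. Constants below do not depend on $t$ or on the history. By reflection, it suffices to treat histories with $\bar x\ge A'(\theta^*)$.

If $\max(\rho_-,\rho_+)\ge e^{-\varepsilon}$, Lemma 1 gives $Z_1\le1+(3/2+\varepsilon)/t$. Otherwise $\rho$ has an interior maximizer $\hat\theta\ge\theta^*$. Define $Y$, $L$ and $g$ as in Lemma 1; now $EY=0$.

Choose $s$ with $\rho(\hat\theta+s)=e^{-\varepsilon}$, taking $s>0$ if $\sup\Theta=\infty$ and $s<0$ otherwise. Then $E\psi(sY)=e^{\varepsilon/t}-1$, so Markov's inequality gives
$$P_{\hat\theta}(|sY|\ge\varepsilon/2)=O(1/t).\tag4$$

Let $D=\{x\in\mathcal X:s(x-\bar x)>\varepsilon\}$. For $x\notin D$ we have $s(x-\bar x)\le t\ln L(s)\le sg(s)$. For such $x$, the likelihood of $(x^t,x)$ does not increase as $\theta$ moves outward past $\hat\theta+s$. Applying Lemma 1 to $\Theta$ cut off at that point gives
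$$Z_1\le1+\frac{3/2+\varepsilon}t+\int_D\sup_\theta\rho(\theta)p_\theta(x)\,dh(x).$$
It remains to show that the integral is $o(1/t)$.

*Case $\sup\Theta=\infty$.* As $\theta\to\infty$, $p_\theta(x)\to0$ for every $x<x_+:=\sup\mathcal X$. Since $\hat p$ is integrable, dominated convergence forces $x_+$ to be finite and an atom. Its probability increases with $\theta$, so $P_{\hat\theta}(X=x_+)\ge P_{\theta^*}(X=x_+)>0$. By (4), $x_+\notin D$ for large $t$. Then $D$ is empty.

*Case $\sup\Theta<\infty$.* Choose $M$ so that $\int_{|x|>M}\hat p\,dh\le1/2$ and $(-M,M)$ contains two points of $\mathcal X$. Then $P_\theta(|X|\le M)\ge1/2$ for all $\theta$.

It follows that $A$ is bounded on the bounded set $\Theta'=\Theta\cap[\theta^*-\delta,\infty)$. For $\theta\in\Theta'$, the densities $p_\theta$ are therefore bounded below on $[-M,M]$, and their variances exceed some $v>0$. Hence $\ln L(-r)\ge v\min(r,\delta)^2/2$ for $r\ge0$. This yields
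$$|s|=O(t^{-1/2}),\qquad \rho\le e^{-tv\delta^2/2}\ \text{ on }\Theta\setminus\Theta'.$$

By (4), for large $t$ some $x'\in[-M,M]$ has $s(x'-\bar x)<\varepsilon/2$. Thus every $x\in D$ satisfies $x<M-\varepsilon/(2|s|)\le-c\sqrt t$, with $c>0$. For such $x$ and $\theta\in\Theta'$,
$$p_\theta(x)\le Ce^{(\theta^*-\delta)x}\le Ce^{-c\delta\sqrt t}e^{(\theta^*-2\delta)x}.$$
The integral over $D$ is therefore at most
$$e^{-tv\delta^2/2}\int\hat p\,dh+Ce^{A(\theta^*-2\delta)-c\delta\sqrt t}=o(1/t).\qquad∎$$

### Proof of Lemma 4

Let $N=n-m$, and let $\rho$ and $\bar x$ refer to $x^m$. Then $Z_N(x^m)=\int\sup_\theta\rho(\theta)p_\theta(y^N)\,dh^N$.

*Lower bound.* On a fixed compact interval in the interior of $\Theta$, we have $\rho\ge c>0$ and $A''\le C$. This interval contains order $\sqrt N$ parameters whose means are $4\sqrt{C/N}$ apart. The corresponding events $|\bar y-A'(\theta)|<2\sqrt{C/N}$ are disjoint. By Chebyshev's inequality, each has $P_\theta$-probability at least $3/4$. So $Z_N\ge c'\sqrt N$.

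*Upper bound.* For $0<r<1$, let $p_{r,+}$ and $p_{r,-}$ be the pointwise limits of $p_\theta$ at the right and left ends of the interval $\{\rho>r\}$. On that interval, $\int e^{\theta(x-\bar x)}dh$ is bounded above and away from zero. So at a finite end $A$ is finite, while at an infinite end $\bar x$ is an extreme atom and the limit is the point mass there. In both cases the limit is a probability density. Define
$$q(x_{m+1}^n\mid x^m)=\frac12\int_0^1\big(p_{r,+}(x_{m+1}^n)+p_{r,-}(x_{m+1}^n)\big)\,dr .$$

Put $S=\sum_{t=m+1}^n(x_t-\bar x)$ and $c=\hat p(x^m)^{N/m}$, so that $p_\theta(x_{m+1}^n)=ce^{\theta S}\rho(\theta)^{N/m}$. Suppose $S\ge0$; the other case is symmetric. For any $\theta$ and any $r<\rho(\theta)$, we have $p_{r,+}(x_{m+1}^n)\ge ce^{\theta S}r^{N/m}$. (Comparisons of this kind are used for one-sided sequential tests; see Lorden, 1973.) Integrating over $r<\rho(\theta)$ gives
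$$q(x_{m+1}^n\mid x^m)\ge\frac m{2n}\,ce^{\theta S}\rho(\theta)^{n/m}=\frac m{2n}\,\frac{p_\theta(x^n)}{\hat p(x^m)} .$$

*Part (ii).* Bound $\sup_\theta\rho(\theta)p_\theta(y^N)$ by its value at one point plus the integral of the absolute value of its derivative. We have $\int|\rho'|\,d\theta\le2$ and $\int|\partial_\theta p_\theta(y^N)|\,dh^N\le\sqrt{NA''(\theta)}$. Therefore
$$Z_N\le3+\sqrt N\int_\Theta\rho\sqrt{A''}\,d\theta .$$
The last integral is finite by assumption. ∎

### Proof of Lemma 5

Let $d=1$, $n=t+k$ and $w=(k+1)/n$. Fix $\eta>0$ and an integer $I$. For large $R$, put $r_i=R^{2i-1}$, $u_i=w-R^{-2i}$ and
$$G=\tfrac12(\delta_{-1}+\delta_1)+\eta\sum_{i=1}^Ie^{-u_ir_i}(\delta_{r_i}+\delta_{-r_i}).$$
This is a block, since $L_G\ge\cosh\ge1$.

As $R\to\infty$, $(u_i-u_l)r_l$ tends to $0$ for $l\le i$ and to $-\infty$ for $l>i$. Hence $L_G(u_i)\to\cosh w+i\eta$. Also, $L_G(u)\to\cosh u$ for $|u|<w$.

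For a sequence in $\{\pm1\}^k$ with sum $S$, choose $u=S/n$. Since $\cosh u\le e^{u^2/2}$, these sequences contribute at least $Ee^{S^2/(2n)}\ge1+k/(2n)$ in the limit.

For a sequence with one entry $r_i$ and all other entries $\pm1$, choose $u=u_i$. In the limit, these sequences contribute at least $k\eta(\cosh w+i\eta)^{-n}$. Sum over $i$, let $I\to\infty$, and then let $\eta\to0$. The result is
$$\frac k{(n-1)(\cosh w)^{n-1}}\ge\frac kne^{-nw^2/2}\ge\frac kn-\frac{k(k+1)^2}{2n^2}.$$
The atoms $-r_i$ contribute the same amount. Adding the three contributions proves the first claim.

For $d=2$, take distinct unit vectors $e_1,\dots,e_I$ and $G=\delta_0+e^{-R}\sum_i\delta_{e_i}$. Then $L_G(Re_i)\to2$ as $R\to\infty$. Choosing $u=Re_i$ for the outcome $e_i$ gives $\liminf_RV_{1,t}(G)\ge I2^{-(t+1)}$, and $I$ is arbitrary. ∎

### Proof of Lemma 6

Dilating a block does not change its values. Convolving it with a smooth, symmetric, compactly supported probability density gives another block. By Fatou's lemma, as the width of that density shrinks, the lower limit of each value is at least the original value.

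There is therefore a sequence $G_1,G_2,\dots$ of blocks, with smooth densities supported in the unit ball, such that $\sup_jV_{k,t}(G_j)=\sup_GV_{k,t}(G)$ for all $k,t$. We arrange that each block in the sequence occurs infinitely often.

Put $L_j=L_{G_j}$ and $f_j(u)=e^{-|u|^2/2}L_j(u)$. Put also $f_0(u)=e^{-|u|^2/4}$ and $z_0=0$. Given $z_j\in\mathbb R^d$, let $h_j$ be the image of $e^{-|z_j|^2/2-z_j\cdot y}\,dG_j(y)$ under $y\mapsto z_j+y$. For $h=N(0,\frac12\mathrm{Id})+\sum_{j\ge1}h_j$, we have
$$e^{A(\theta)}=e^{|\theta|^2/2}\sum_{j\ge0}f_j(\theta-z_j).$$

Each $f_j$ is positive and continuous, and vanishes at infinity. We can therefore choose $z_1,z_2,\dots$ successively, tending to infinity so fast that for every $j\ge1$:

- $\int e^{|x|^2/4}\,dh_j\le2^{-j}$;
- $f_i(\theta-z_i)\le2^{-i-j}f_j(\theta-z_j)$ whenever $i\ne j$ and $|\theta-z_j|\le j$.

Each choice has to meet only finitely many conditions. The measure $h$ has a smooth positive density and satisfies $\int e^{|x|^2/4}dh<\infty$. In particular, $A$ is finite everywhere.

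*(i)* Let $x^t$ have mean $z_j$, and put $n=t+k$. Since $L_j\ge1$, we have $A(\theta)\ge\theta\cdot z_j-|z_j|^2/2$ for all $\theta$. Hence $\hat p(x^t)\le e^{t|z_j|^2/2}$.

For $\theta=z_j+u$ with $|u|\le j$, we also have
$$e^{A(\theta)}\le(1+2^{1-j})\,e^{\theta\cdot z_j-|z_j|^2/2}L_j(u).$$
In the definition of $Z_k$, integrate only against $h_j^k$ and use only these $\theta$. All factors involving $z_j$ cancel, leaving
$$Z_k(x^t)\ge(1+2^{1-j})^{-n}\int\sup_{|u|\le j}e^{u\cdot(y_1+\dots+y_k)}L_j(u)^{-n}\,dG_j^k .$$
Let $j\to\infty$ along the repetitions of one block and apply monotone convergence.

*(ii)* We have $A(\theta)\ge|\theta|^2/4$. So every posterior is proper and a maximum likelihood estimate $\hat\theta$ always exists. Jensen's inequality and $\theta\cdot x\le2|\theta|^2+|x|^2/8$ give
$$\exp\big(E_\theta|X|^2/8\big)\le e^{2|\theta|^2}\int e^{|x|^2/4}\,dh .$$
Thus $\|\nabla^2A(\theta)\|\le C(1+|\theta|)^2$.

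Consider the ball of radius $n^{-1/2}/(1+|\hat\theta|)$ around $\hat\theta$. On it, $p_\theta(x^n)\ge c\,\hat p(x^n)$, and its prior mass is at least $cn^{-d/2}$, where $c>0$ depends only on the family. The marginal likelihood of $x^n$ is therefore at least $c^2n^{-d/2}\hat p(x^n)$. Dividing by the finite marginal likelihood of $x^m$ proves (ii). ∎

### Proof of Lemma 7

*The family.* For each $j\ge6$, group $j$ consists of one heavy atom of mass $j2^{-j}$, followed by $j^2$ light atoms of mass $\eta_j=2^{-j}/j$. List all these masses in order as $w_1,w_2,\dots$. Their sum is $7/16$.

Put the remaining mass $w_0=9/16$ at $r_0=0$. Put $w_i$ at $r_i$, where $r_1=1$ and $r_i=16^{j+1}r_{i-1}$ for $i\ge2$ in group $j$. This defines $h$. Let $\Theta=(-\infty,0]$ and $H_i=w_0+\dots+w_i$.

We have $p_\theta\le2$, so NML exists. Also $A''(\theta)\le2\sum_iw_ir_i^2e^{\theta r_i}$, and so
$$\int_\Theta\sqrt{A''}\,d\theta\le2\sqrt2\sum_i\sqrt{w_i}<\infty .$$

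*Maximized likelihoods.* Let $j$ be large, $2^j\le t<2^{j+1}$ and $T\in\{t,t+1\}$. From group $j$ onward, each atom is at least $t^4$ times as large as its predecessor.

Consider a sequence of length $T$ whose largest outcome $r_i$ belongs to group $j$ and occurs $c\ge1$ times. With $F(v)=v^c(H_{i-1}+vw_i)^{-T}$, we claim that
$$(1-O(t^{-2}))\max_{1/2\le v\le1}F(v)\le\hat p(x^T)\le(1+O(t^{-2}))\max_{0<v\le1}F(v).\tag5$$

For the upper bound, put $v=e^{\theta r_i}$, so that $e^{\theta\sum x_l}\le v^c$. If $|\theta|r_{i-1}\le t^{-3}$, then $e^{A(\theta)}\ge e^{-t^{-3}}(H_{i-1}+vw_i)$. Otherwise $v\le e^{-t}$, and the likelihood is at most $2^Te^{-t}\le1\le F(1)$.

For the lower bound, take $\theta=(\ln v-t^{-3})/r_i$. Then
$$e^{\theta\sum x_l}\ge v^ce^{-T(t^{-3}+t^{-4})},\qquad e^{A(\theta)}\le H_{i-1}+vw_i+e^{-t}.$$
This proves (5).

*The sequence.* Now let $i$ index the heavy atom of group $j$, and put $\pi=w_i/H_i$, so that $j\le t\pi\le4j$. In rounds $2^j+1,\dots,2^{j+1}$ the adversary plays only $0$ and $r_i$. It does so in such a way that $x^t$ contains exactly $c=\lfloor t\pi\rfloor-1$ copies of $r_i$ whenever $2^j+4j\le t<2^{j+1}$. This is possible because the target count is at most $4j$ and grows by at most one per round. For large $j$, all earlier outcomes are smaller than $r_i$. We estimate $Z_1(x^t)$ at these times.

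The substitution $\kappa=vw_i/(H_{i-1}+vw_i)\in(0,\pi]$ gives
$$F=w_i^{-c}H_{i-1}^{-(T-c)}\,\kappa^c(1-\kappa)^{T-c}.$$
For $x^t$ and its extensions by $r_0,\dots,r_i$, the maximizers are $\kappa=c/t$, $c/(t+1)$ and $(c+1)/(t+1)$. All lie in $[\pi(1-O(1/j)),\pi]$, so they correspond to values $v\in[1/2,1]$.

Put $\varphi(c)=(c+1)^{c+1}/c^c=e\,(c+\frac12+O(1/c))$. By (5), the outcomes $r_0,\dots,r_i$ contribute to $Z_1(x^t)$ at least
$$(1-O(t^{-2}))\,\frac{\varphi(c)+\varphi(t-c)}{\varphi(t)}=1+\frac{1/2-o(1)}t .$$

For $T=t$, bounding the binary Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\ln\frac{\max F}{F(1)}\le\frac{(t\pi-c)^2}{t\pi(1-\pi)}=O(1/j).$$
Hence $\hat p(x^t)\le(1+o(1))H_i^{-t}$. Now apply (5), with $v=1$, to $x^t$ followed by a light atom of group $j$. Together the light atoms contribute at least
$$(1-o(1))\sum_{l=1}^{j^2}\frac{\eta_j}{H_i}\Big(1+\frac{l\eta_j}{H_i}\Big)^{-(t+1)}=\frac{1-o(1)}t,$$
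because $t\eta_j\to0$ and $t\eta_jj^2\to\infty$.

Thus $Z_1(x^t)\ge1+(3/2-o(1))/t$ at the stated times. At all other times $Z_1\ge1$, and the sum of $1/t$ over those times is finite. The lemma follows from (1). ∎
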